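# Sharp separation exponents for robust linear discriminant analysis from approximate projections

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H30, 62G35, 68Q17

**Keywords:** Projection-pursuit, Robustness, Linear discriminant analysis, Lower bounds, Adaptivity, High-dimensional data

**Abstract.** Projection-pursuit builds a robust discriminant rule from univariate projections, but an algorithm can inspect only a limited number of them. This paper studies the cost of that limitation for two normal groups in $m$ variables, with identity covariance and a fixed fraction $0<\varepsilon\le 0.1$ of outliers. The procedures considered see only the distributions of projections, chosen in $r$ successive stages. Each distribution is known up to an arbitrary error of inverse polynomial size, or through a fresh sample of polynomial size. With polynomially many projections and any fixed $r$, the Mahalanobis distance needed for classification is $m^{1/(2r)}$, up to logarithmic factors. Below it, no procedure does asymptotically better than guessing in the worst case. Above it, an explicit linear rule has vanishing error. Under arbitrary small errors in the projected distributions, the two algorithms of Pires and Branco with the median and the MAD both have critical exponent $1/4$. Neither another separation index nor a polynomial number of further index evaluations lowers it.

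## 1. Introduction

Linear discriminant analysis is often applied to data with many variables and some outliers. Robust estimation is easy in one dimension, so it is attractive to assemble a multivariate rule from robust summaries of projections. This is the projection-pursuit (PP) programme described by Huber [8].

Pires and Branco [17] developed it for two groups. They inserted robust estimators of location and scale into Fisher's ratio and derived the partial influence functions and asymptotic distribution of the maximizer. To compute the maximizer they proposed two algorithms. The first, modelled on Croux and Ruiz-Gazen [5], tries the directions joining an observation of one group to an observation of the other. The second refines the best of these by the Nelder–Mead method [15]. One of their competitors, the OGK estimator of Maronna and Zamar [13], is also built from univariate projections.

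The theory in [17] concerns the exact maximizer, whose protection against outliers need not deteriorate with the number of variables $m$. How much of that protection can be kept when only a feasible number of projections is examined?

Earlier negative results deal with particular methods. Croux et al. [4] found that directions taken from the data approximate robust principal components poorly in high dimension. The coordinatewise and spatial medians have bias of order $\varepsilon\sqrt m$ under a fraction $\varepsilon$ of outliers [3,11]. Briend et al. [2] proved that exponentially many uniformly random directions are needed to approximate intermediate values of Tukey's depth. These results leave open what can be achieved by choosing directions adaptively and combining the projections in the best way.

With unrestricted access to the observations, Diakonikolas et al. [6] and Lai et al. [11] estimate a normal mean in polynomial time, with an error that depends at most logarithmically on $m$. The method of [11] repeatedly reduces the dimension. Bateni et al. [1] analysed it for general reduction schedules, and the quantity $rm^{1/r}$ appears in their analysis of $r$ reductions.

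The main result of this paper is a lower bound for all procedures that see only approximate distributions of projections, chosen in $r$ stages. For fixed $r$, with polynomially many projections and inverse polynomial accuracy, they need a Mahalanobis distance of order $\varepsilon m^{1/(2r)}$, up to logarithmic factors. A version of the method of [1,11] attains this exponent. To our knowledge the lower bound is new.

Several ideas in its proof are borrowed. The model of approximate answers is a restricted form of the statistical queries of Kearns [10]. Diakonikolas et al. [7] hid a direction by matching moments, and Lepski et al. [12] obtained measures with matching moments by duality. Nemirovski [16] used adversaries that disclose one hidden vector per round. The new ingredient is a contamination made of random tensor products, which hides a whole chain of subspaces and loses no power of the dimension along the chain.

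Section 2 describes the procedures. Section 3 presents the contamination and the two bounds. Section 4 treats the algorithms of [17] and their competitors, and Section 5 contains final comments. All proofs are in the Appendix.

## 2. Description of the problem

### 2.1. Two contaminated groups

The training observations of group $i$ have distribution

$$F_i=(1-\varepsilon)\,\mathcal N_m(\mu_i,\Sigma)+\varepsilon H_i,\qquad i=1,2, \tag{1}$$

where $H_1$ and $H_2$ are arbitrary. The *error* of a classification rule is its misclassification probability for a new uncontaminated observation, with equal prior probabilities. This is the criterion of the simulation study in [17].

Let $\mathcal F(\varepsilon,\Delta)$ be the set of pairs (1) with $\Sigma=\mathbf I_m$ and $\|\mu_1-\mu_2\|=\Delta$. On this set the Bayes error is $\Phi(-\Delta/2)$. The lower bounds are proved on $\mathcal F(\varepsilon,\Delta)$, with $\varepsilon$ and $\Delta$ known, so they also hold in any larger model.

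### 2.2. Procedures based on projections

If $\mathbf X\sim F$ and $\mathbf A$ is an $m\times k$ matrix with orthonormal columns, let $F^{\mathbf A}$ be the distribution of $\mathbf A^T\mathbf X$. Univariate projections correspond to $k=1$.

**Definition 1.** A *report* on $\mathbf A$ with tolerance $\eta$ is a pair of distributions within distance $\eta$ of $F_1^{\mathbf A}$ and $F_2^{\mathbf A}$, respectively. It is otherwise arbitrary and may depend on all requests made so far. In lower bounds the distance is total variation. In upper bounds $k=1$, and the distance is the supremum distance between distribution functions. □

The lower bounds therefore hold for the more accurate kind of report, and the upper bounds for the less accurate kind.

**Definition 2.** An *$r$-stage procedure* requests $r$ successive batches of projections and receives a report on each projection. A batch may depend on the reports from earlier batches and on auxiliary randomness. The procedure then returns a classification rule, not necessarily linear. Its *worst-case error* is the supremum of its expected error over $\mathcal F(\varepsilon,\Delta)$ and over all ways of reporting within the tolerance. □

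No limit is placed on computation or on the summaries extracted from a report. Throughout, $N$ bounds the total number of projections and $k$ their dimension.

Some inexactness must be allowed if a restriction to projections is to mean anything. The exact coordinate projections of a fixed sample confine it to a finite grid, and one further random projection almost surely identifies the sample. As an alternative to arbitrary errors we also consider *fresh sampling*, in which each request is answered by the projections of $n$ new observations from each group.

## 3. Theoretical properties

### 3.1. A contamination that is disclosed in stages

Put $K=\lfloor m^{1/r}\rfloor$ and identify $(\mathbb R^K)^{\otimes r}$ with the span of the first $K^r$ coordinates of $\mathbb R^m$. For unit vectors $\mathbf u_1,\dots,\mathbf u_r\in\mathbb R^K$ define

$$\mathbf v=\mathbf u_1\otimes\cdots\otimes\mathbf u_r,\qquad V_t=\mathbf u_1\otimes\cdots\otimes\mathbf u_t\otimes(\mathbb R^K)^{\otimes(r-t)} .$$

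Let $\mathbf P_t$ be the orthogonal projection onto $V_t$. The dimensions of the subspaces $V_1\supset\dots\supset V_r$ decrease by a factor $K$ at each step, and $V_r$ is the line through $\mathbf v$. The Frobenius norm is written $\|\cdot\|_F$.

**Proposition 1.** *Let $r\ge1$ and $d\ge2$ be integers, $0<\varepsilon\le1/2$ and $\Delta>0$. To each $(\mathbf u_1,\dots,\mathbf u_r)$ and each sign $\sigma$ one can associate, measurably, a pair $(F_1,F_2)\in\mathcal F(\varepsilon,\Delta)$ with $\mu_1=-\mu_2=\sigma\Delta\mathbf v/2$, and distributions $F_{(1)},\dots,F_{(r)}$, such that:*

*(i) $F_{(t)}$ depends only on $\mathbf u_1,\dots,\mathbf u_t$, and not on $\sigma$;*

*(ii) both $F_1^{\mathbf A}$ and $F_2^{\mathbf A}$ are within $e^{-d}$ of $F_{(t)}^{\mathbf A}$ in total variation whenever*

$$\|\mathbf P_t\mathbf A\|_F\le\frac{2\varepsilon\sqrt d}{5r(9d)^{2r}\Delta}.\qquad\square \tag{2}$$

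A direction chosen without knowledge of $\mathbf u_t$ typically has a component of order at most $K^{-1/2}$ in $V_t$. If $\Delta$ is somewhat smaller than $\varepsilon\sqrt K$, stage $t$ may therefore disclose $\mathbf u_t$, but it discloses nothing beyond that. After $r$ stages the procedure may know the discriminant axis and still not know which group lies on which side.

### 3.2. The lower bound

**Theorem 1.** *Let $r\ge1$ and $d\ge2$ be integers, $0<\varepsilon\le1/2$, and*

$$0<\Delta\le\frac{\varepsilon\,m^{1/(2r)}}{8r\sqrt k\,(9d)^{2r}} . \tag{3}$$

*Consider any $r$-stage procedure that requests at most $N$ projections, each of dimension at most $k$.*

*(a) With tolerance $\eta\ge e^{-d}$, its worst-case error is at least $1/2-Ne^{-d}$.*

*(b) Under fresh sampling, its worst-case error is at least $1/2-2(n+1)Ne^{-d}$.* □

If $N$, $n$ and $1/\eta$ are polynomial in $m$, one can take $d$ of order $\log m$. For fixed $r$ and $k$, the right side of (3) is then of order $\varepsilon m^{1/(2r)}/(\log m)^{2r}$.

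### 3.3. Attaining the bound

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. For $1\le r\le m$ there is an $r$-stage procedure that requests at most $C_0rm^5$ univariate projections and computes estimates $\hat\mu_1,\hat\mu_2$. Under (1) with $\varepsilon\le0.1$, $0\prec\Sigma\preceq\mathbf I_m$ and tolerance $\eta\le c_0m^{-2}$, these satisfy*

$$\|\hat\mu_i-\mu_i\|\le\beta:=\sqrt r\,\bigl(4+9\varepsilon m^{1/(2r)}\bigr),\qquad i=1,2, \tag{4}$$

*with probability at least $1-e^{-m}$. On this event, if $\|\mu_1-\mu_2\|>4\beta$, the rule that selects the nearer of $\hat\mu_1,\hat\mu_2$ has error at most $\Phi(2\beta-\|\mu_1-\mu_2\|/2)$. The procedure does not need to know $\varepsilon$ or $\Sigma$.* □

**Corollary 1.** *Fix $r\ge1$, $0<\varepsilon\le0.1$ and $\gamma>0$. Let $\Delta=m^\gamma$ and $m\to\infty$.*

*(a) If $\gamma<1/(2r)$, every sequence of $r$-stage procedures for which $k$, $\log N$ and $\log(1/\eta)$ are at most $m^{o(1)}$ has worst-case error at least $1/2-o(1)$.*

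*(b) If $\gamma>1/(2r)$, an $r$-stage procedure with $O(m^5)$ univariate projections and tolerance $c_0m^{-2}$ has worst-case error $o(1)$.*

*The same holds under fresh sampling, with $\log n\le m^{o(1)}$ in (a) and a suitable $n=O(m^5)$ in (b).* □

The bounds also apply when the number of stages grows.

**Corollary 2.** *Fix $0<\varepsilon\le0.1$, $\alpha\ge1$ and $0<c<1/2$. Put $\Delta=(\log m)^\alpha$ and $\ell=\log m/\log\log m$. With polynomially many univariate projections and inverse polynomial tolerance, every procedure with at most $c\sqrt\ell$ stages has worst-case error at least $1/2-o(1)$. The procedure of Theorem 2, with $\lceil\ell\rceil$ stages and tolerance $c_0m^{-2}$, has worst-case error $o(1)$.* □

**Remarks.**

(1) The outliers are the cause of the difficulty. If $\varepsilon=0$ and $\Sigma=\mathbf I_m$, one stage of $m$ coordinate medians estimates the means with error $O(\eta\sqrt m)$.

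(2) Projections onto planes, or onto subspaces of any dimension $m^{o(1)}$, give the same exponent as projections onto lines.

(3) Using more projections does not compensate for a missing stage. If $1/(2r+2)<\gamma<1/(2r)$, then $O(m^5)$ projections succeed in $r+1$ stages, whereas $\exp(m^{o(1)})$ projections fail in $r$ stages.

## 4. Applications and comparison with other methods

### 4.1. Algorithms

For univariate location and scale functionals $T$ and $S$, the index of [17] is

$$I(P,Q)=\frac{[T(P)-T(Q)]^2}{a_1S^2(P)+a_2S^2(Q)},\qquad a_1,a_2>0,\quad a_1+a_2=1. \tag{5}$$

Given independent random samples of sizes $n_1$ and $n_2$ from $F_1$ and $F_2$, the first algorithm maximizes the index over

$$\mathcal D=\left\{\frac{\mathbf x_{1i}-\mathbf x_{2j}}{\|\mathbf x_{1i}-\mathbf x_{2j}\|}:\ i\le n_1,\ j\le n_2\right\}.$$

The second starts a Nelder–Mead search at the winner. Theorem 1 does not cover these algorithms, because $\mathcal D$ uses multivariate observations and the search has many stages. They belong to the following class.

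**Definition 3.** A *separation index* is any function $I$ of two univariate distributions with $I(P,P)=0$ for continuous $P$. An *index search of length $N$* is handed a direction $\mathbf a^{(0)}\in\mathcal D\cup(-\mathcal D)$, selected from the training data in any way. It then chooses unit vectors $\mathbf a^{(1)},\dots,\mathbf a^{(N)}$ in turn. Each may depend on $\mathbf a^{(0)}$, on auxiliary randomness, and on the values of $I$ at the reports on the preceding vectors. The output is a linear rule along $\mathbf a^{(N)}$, whose orientation and cut-off may be chosen in any way. □

**Theorem 3.** *Let $m\ge40$ and $d\ge2$ be integers, $0<\varepsilon\le1/2$, $\eta\ge e^{-d}$, and*

$$0<\Delta\le\frac{\varepsilon\,m^{1/4}}{250\,d^2}. \tag{6}$$

*For every separation index, every index search of length $N$ has worst-case error at least*

$$\frac12-\frac{\varepsilon}{1000\,d}-2n_1n_2(N+2)e^{-d}.\qquad\square$$

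The first algorithm is the case $N=0$, in which reports play no part. For it, the bound also holds with exact computation on the training sample. The next proposition gives the converse.

**Proposition 2.** *Let $(F_1,F_2)\in\mathcal F(\varepsilon,\Delta)$, $\varepsilon\le0.1$ and $\eta\le0.01$, and use (5) with $T$ the median and $S$ the median absolute deviation (MAD). Consider the rule that projects on a unit vector $\hat{\mathbf a}$ and selects the nearer reported median.*

*(a) Suppose that the reported index at $\hat{\mathbf a}$ is at least that at a unit vector $\mathbf a$, and that $D=|\mathbf a^T(\mu_1-\mu_2)|>7$. Then the error is at most $\Phi((7-D)/12)$.*

*(b) Suppose that the reported index at $\hat{\mathbf a}$ is at least its maximum over $\mathcal D$. If $n_1,n_2\to\infty$ and $\Delta/m^{1/4}\to\infty$, the worst-case error tends to zero.* □

### 4.2. Comparison

Fix $0<\varepsilon\le0.1$. The *critical exponent* of a method is the infimum of those $\gamma>0$ for which its worst-case error tends to zero when $\Delta=m^\gamma$.

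Rules built from coordinatewise estimates, or from independent random directions, have one stage. The raw OGK estimator [13], without the final reweighting of observations, has three: the coordinates, the sums and differences of standardized coordinates, and the resulting eigenvectors. Each further iteration adds two stages.

At the other extreme, the unit sphere has a $1/2$-net of at most $5^m$ points, one of which has $D\ge\Delta/2$. By Proposition 2(a), maximizing the Median/MAD index over this net gives vanishing error whenever $\Delta\to\infty$, however large $m$ is. Table 1 collects these conclusions.

**Table 1.** Critical exponents under reports with tolerance $\min(c_0,0.01)\,m^{-2}$. The sample sizes $n_1,n_2$ tend to infinity at most polynomially fast, and $N$ is polynomial in $m$ except in the last row.

| Method | Critical exponent |
|---|---|
| Best one-stage procedure | $1/2$ |
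| Best $r$-stage procedure, $r$ fixed | $1/(2r)$ |
| Rules based on raw OGK with $j$ iterations, $j$ fixed | at least $1/(4j+2)$ |
| Any index search | at least $1/4$ |
| Either algorithm of [17], with Median/MAD | $1/4$ |
| Median/MAD index maximized over a $1/2$-net | $0$ |

In this sense the Nelder–Mead refinement does not improve on its starting point, while three well-chosen stages improve on every index search of polynomial length.

## 5. Concluding remarks

When projections are known only approximately, the robustness of projection-pursuit in high dimension depends on how the directions are pursued. For every fixed number of stages, and for searches that start from $\mathcal D$ and use only the values of a separation index, the best exponent has been found.

The constants are large, so the lower bounds describe growth with $m$ and give no numerical information for the data sets of [17]. They do not cover methods that reweight individual multivariate observations. For $N\ge1$, Theorem 3 concerns worst-case perturbations of the projected distributions, which may be far smaller than sampling error. It does not assert that a search with exact arithmetic on one fixed sample must fail. Finally, the number of stages needed at polylogarithmic separation is only located between the two orders in Corollary 2.

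## Appendix. Proofs

Two standard facts are used repeatedly. The first is Gaussian hypercontractivity [9, Chapter 5]. If $p$ is a polynomial of degree at most $j$ in independent standard normal variables, then

$$\|p\|_q\le(q-1)^{j/2}\|p\|_2,\qquad q\ge2. \tag{7}$$

For the second, let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^K$, and let $\mathbf M\succeq0$ have trace at most $k$. Then

$$P(\mathbf u^T\mathbf M\mathbf u>x)\le\sqrt2\,e^{-Kx/(4k)}. \tag{8}$$

Indeed, for a unit vector $\mathbf e$, the even moments of $\sqrt K\,\mathbf e^T\mathbf u$ are at most those of a standard normal variable. Hence $E\exp\{K(\mathbf e^T\mathbf u)^2/4\}\le\sqrt2$. Diagonalization and convexity give the same bound for $E\exp\{K\mathbf u^T\mathbf M\mathbf u/(4k)\}$, and Markov's inequality gives (8).

Write $\lambda\equiv\lambda'$ when two finite measures give the same integral to every polynomial of degree at most $d$. The point mass at $\mathbf x$ is $\delta_{\mathbf x}$. The Hermite polynomials $He_j$ satisfy $\|He_j\|_2=\sqrt{j!}$.

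**Lemma 1.** *Let $d\ge2$, $K\ge1$ and $0<\theta\le1$. There is a finite mixture $\rho$ of distributions $\mathcal N_K(0,s^2\mathbf I)$, with $0<s\le81d^{3/2}/\theta$, that has the following property. For every unit vector $\mathbf u$ there is a probability measure $h_{\mathbf u}\le2\rho$, depending measurably on $\mathbf u$, such that*

$$\delta_{\mathbf u}+\theta h_{\mathbf u}\equiv\delta_0+\theta\rho. \tag{9}$$

**Proof.** Transport the Chebyshev polynomial $T_d$ to $[1,1+d^2]$, and let $w_0,\dots,w_d$ be the points of that interval where it equals $\pm1$. Let $\kappa_0,\dots,\kappa_d$ be the Lagrange weights for extrapolating from these points to $0$. The weights alternate in sign, as do the values of the polynomial. Therefore

$$\kappa:=\sum_l|\kappa_l|=T_d(1+2/d^2)\le T_d(\cosh(2/d))=\cosh2<4.$$

Put $L=72\sqrt d/\theta$ and $s_l=L\sqrt{w_l}$, so that $L\le s_l\le81d^{3/2}/\theta$. Define

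$$\rho=\kappa^{-1}\sum_l|\kappa_l|\,\mathcal N_K(0,s_l^2\mathbf I).$$

Let $p$ have degree at most $d$, and let $\mathbf g$ be standard normal. The function $w\mapsto Ep(\mathbf x+L\sqrt w\,\mathbf g)$ is a polynomial of degree at most $d/2$, with value $p(\mathbf x)$ at $0$. Extrapolation at $\mathbf x=\mathbf u$ and at $\mathbf x=0$, followed by a change of measure, gives

$$p(\mathbf u)-p(0)=\sum_l\kappa_l\,E\Bigl[p(s_l\mathbf g)\Bigl(e^{\mathbf u^T\mathbf g/s_l-1/(2s_l^2)}-1\Bigr)\Bigr]. \tag{10}$$

The second factor in the expectation equals $\sum_{j\ge1}s_l^{-j}He_j(\mathbf u^T\mathbf g)/j!$. By (7), its $L^{d+1}$ norm is at most $\sum_{j\ge1}(\sqrt d/L)^j\le\theta/36$.

For the first factor, (7) and $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$ give $\|p\|_2\le3^d\|p\|_1$. Interpolating again,

$$\|p\|_{1+1/d}\le\|p\|_1^{(d-1)/(d+1)}\|p\|_2^{2/(d+1)}\le9\|p\|_1.$$

Hölder's inequality in (10) now yields

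$$|p(\mathbf u)-p(0)|\le\frac{\theta}{4}\sum_l|\kappa_l|\,E|p(s_l\mathbf g)|\le\theta\int|p|\,d\rho.$$

By the Hahn–Banach theorem there is a function $f$ with $|f|\le1$ and $\theta\int pf\,d\rho=p(0)-p(\mathbf u)$ for all such $p$. Taking $p=1$ shows that $\int f\,d\rho=0$. Thus $h_{\mathbf u}=(1+f)\rho$ is a probability measure satisfying (9).

For measurability, make this choice for the first basis vector only. Then transport it by the reflection that exchanges this vector with $\mathbf u$, which leaves $\rho$ invariant. □

**Lemma 2.** *Let $\lambda\equiv\lambda'$ be finite measures on $\mathbb R^k$, let $\varphi$ be the standard normal density on $\mathbb R^k$, and put $q=d+1$. Then*

$$\|\varphi*\lambda-\varphi*\lambda'\|_{L^1}\le\frac1{\sqrt{q!}}\int\|\mathbf y\|^q\,d(\lambda+\lambda')(\mathbf y).$$

**Proof.** Expand $s\mapsto\varphi(\mathbf z-s\mathbf y)$ to order $d$ at $0$, with integral remainder, and evaluate at $s=1$. The Taylor polynomial has degree at most $d$ in $\mathbf y$, so its integrals against $\lambda$ and $\lambda'$ cancel. For each $s$, the $q$th derivative has $L^1(d\mathbf z)$ norm $\|\mathbf y\|^q\|He_q\|_1\le\|\mathbf y\|^q\sqrt{q!}$. The remainder therefore has norm at most $\|\mathbf y\|^q/\sqrt{q!}$. □

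**Proof of Proposition 1.** Put $\theta=\varepsilon/\{r(1-\varepsilon)\}$. Then $\varepsilon/r\le\theta\le1$ and $(1-\varepsilon)(1+r\theta)=1$.

*Construction.* Apply Lemma 1 in dimension one with this $\theta$, and let $B\sim\rho$ and $B'\sim h_\sigma$. Apply it again in dimension $K$, with $1$ in place of $\theta$, and let $\mathbf G_j\sim\rho$ and $\mathbf G_j'\sim h_{\mathbf u_j}$ for $2\le j\le r$. All these variables are independent. Define

$$\begin{aligned}
R_j&=\text{law of }B\,\mathbf u_1\otimes\cdots\otimes\mathbf u_j\otimes\mathbf G_{j+1}\otimes\mathbf G_{j+2}\otimes\cdots\otimes\mathbf G_r,&&1\le j\le r,\\
Q_j&=\text{law of }B\,\mathbf u_1\otimes\cdots\otimes\mathbf u_j\otimes\mathbf G'_{j+1}\otimes\mathbf G_{j+2}\otimes\cdots\otimes\mathbf G_r,&&1\le j<r,\\
Q_r&=\text{law of }B'\mathbf v.
\end{aligned}$$

In particular, $R_r$ is the law of $B\mathbf v$. Note that $Q_j\le2R_j$ for every $j$. Set

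$$\nu=(1-\varepsilon)\Bigl(\delta_{\sigma\mathbf v}+\theta\sum_{j=1}^rQ_j\Bigr).$$

Let $F_1$ and $F_2$ be the laws of $\mathbf Z+\Delta\mathbf Y/2$ and $\mathbf Z-\Delta\mathbf Y/2$, where $\mathbf Y\sim\nu$ and $\mathbf Z\sim\mathcal N_m(0,\mathbf I)$ are independent. This pair belongs to $\mathcal F(\varepsilon,\Delta)$, with the required $\mu_1$ and $\mu_2$.

*Cancellation of moments.* A tensor product is linear in each factor, and linear maps preserve $\equiv$. Conditioning on the other factors and using (9), we obtain

$$\delta_{\sigma\mathbf v}+\theta Q_r\equiv\delta_0+\theta R_r,\qquad R_{j+1}+Q_j\equiv\delta_0+R_j\quad(1\le j<r).$$

Add to the first relation $\theta$ times the others, for $t\le j<r$. The terms $R_{t+1},\dots,R_r$ cancel, leaving $\lambda_t\equiv\lambda'_t$, where

$$\lambda_t=(1-\varepsilon)\Bigl(\delta_{\sigma\mathbf v}+\theta\sum_{j=t}^rQ_j\Bigr),\qquad\lambda'_t=(1-\varepsilon)\bigl(\{1+(r-t)\theta\}\delta_0+\theta R_t\bigr).$$

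These two measures have the same mass, which is at most one. Hence

$$\nu_t=\nu-\lambda_t+\lambda'_t=\lambda'_t+(1-\varepsilon)\theta\sum_{j<t}Q_j$$

is a probability measure. It depends only on $\mathbf u_1,\dots,\mathbf u_t$, and it is symmetric about the origin because $B$ is. Let $F_{(t)}$ be the common law of $\mathbf Z\pm\Delta\mathbf Y/2$ when $\mathbf Y\sim\nu_t$. This proves (i).

*Size of the projections.* Put $q=d+1$ and $b=(9d)^{2r}/\theta$. Let $\mathbf Y\sim R_j$ with $j\ge t$, and fix $\mathbf a\in\mathbb R^m$.

Condition on the scales of the normal mixtures. Their product is at most $(81d^{3/2})^r/\theta$. Apart from this product, $\mathbf a^T\mathbf Y$ is a multilinear form of degree $r-j+1\le r$ in standard normal variables, with $L^2$ norm $\|\mathbf P_j\mathbf a\|\le\|\mathbf P_t\mathbf a\|$. By (7),

$$\|\mathbf a^T\mathbf Y\|_q\le b\,\|\mathbf P_t\mathbf a\|.$$

Apply this to each column of $\mathbf A$, and use Minkowski's inequality in $L^{q/2}$. It follows that

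$$E\|\mathbf A^T\mathbf Y\|^q\le(b\,\|\mathbf P_t\mathbf A\|_F)^q.$$

The same bound holds under $\delta_0$ and $\delta_{\sigma\mathbf v}$, and it holds with an extra factor $2$ under $Q_j$, $j\ge t$.

Now apply Lemma 2 to the images of $\lambda_t$ and $\lambda_t'$ under $\mathbf y\mapsto\pm\Delta\mathbf A^T\mathbf y/2$. Total variation is half the $L^1$ distance, and $q!\ge(d/e)^q$. The total variation distance between $F_i^{\mathbf A}$ and $F_{(t)}^{\mathbf A}$ is therefore at most

$$2\left(\frac{\sqrt e\,\Delta\,b\,\|\mathbf P_t\mathbf A\|_F}{2\sqrt d}\right)^{q}.$$

Under (2), the expression in parentheses is at most $\sqrt e/5<1/e$. The distance is then at most $2e^{-d-1}<e^{-d}$, which proves (ii). □

**Proof of Theorem 1.** Draw $\mathbf u_1,\dots,\mathbf u_r$ and $\sigma$ independently and uniformly, and use the pair of Proposition 1. It suffices to bound the error averaged over these choices.

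Consider an *ideal run*, in which every request $\mathbf A$ of stage $t$ receives $F_{(t)}^{\mathbf A}$ for both groups. By (i), the requests of stage $t$ depend only on the auxiliary randomness and on $\mathbf u_1,\dots,\mathbf u_{t-1}$. The whole run is independent of $\sigma$.

Fix a request $\mathbf A$ of stage $t$, and condition on the randomness and on $\mathbf u_1,\dots,\mathbf u_{t-1}$. Restrict the $l$th column of $\mathbf A$ to the first $K^r$ coordinates and contract it with $\mathbf u_1,\dots,\mathbf u_{t-1}$. This gives a $K\times K^{r-t}$ matrix $\mathbf M_l$ with $\|\mathbf M_l\|_F\le1$, and

$$\|\mathbf P_t\mathbf A\|_F^2=\mathbf u_t^T\Bigl(\sum_l\mathbf M_l\mathbf M_l^T\Bigr)\mathbf u_t.$$

By (8), $\|\mathbf P_t\mathbf A\|_F\le2\sqrt{dk/K}$ except with probability $\sqrt2e^{-d}$. Since $K\ge m^{1/r}/2$ and $5\sqrt2<8$, this inequality and (3) imply (2).

Let $\mathcal E$ be the event that every request of the ideal run satisfies (2) for its own stage. Then $P(\mathcal E)\ge1-\sqrt2Ne^{-d}$, and $\mathcal E$ does not depend on $\sigma$.

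(a) In the actual run, answer a request of stage $t$ as in the ideal run if it satisfies (2), and exactly otherwise. By (ii), these reports are within the tolerance. On $\mathcal E$ the two runs coincide, so the same rule is returned for both signs. Changing $\sigma$ interchanges the two uncontaminated groups, and the two errors of any fixed rule therefore add up to one. The average error is at least $P(\mathcal E)/2\ge1/2-Ne^{-d}$.

(b) Let the ideal run receive samples from $F_{(t)}^{\mathbf A}$. Its requests at stage $t$ are still independent of $\mathbf u_t$, so the bound on $P(\mathcal E)$ is unchanged. Given $\mathbf v$, its output is independent of $\sigma$, so its average error is exactly $1/2$.

Couple the two runs request by request. While they agree, a request satisfying (2) separates them with probability at most $2ne^{-d}$. They therefore differ with probability at most $(\sqrt2+2n)Ne^{-d}$, which gives the result. □

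**Proof of Theorem 2.** The two groups are treated in parallel. Write $F=(1-\varepsilon)G+\varepsilon H$ for either one, where $G$ is normal with mean $\mu$. Put $K'=\lfloor m^{1/r}\rfloor+1$, so that $2\le K'\le2m^{1/r}$ and $(K')^r>m$.

Each stage receives a subspace of dimension $p\ge1$, initially $\mathbb R^m$. It passes on a subspace of dimension $p'=\lfloor p/K'\rfloor$, and estimates the component of $\mu$ in the orthogonal complement of the new subspace within the old one. This is the recursion of [1,11]. To carry out a step in a single stage, we express radial weights as averages of functions of one projection, in the spirit of random features [18].

Identify the current subspace with $\mathbb R^p$ through an orthonormal basis, and keep the notation $F,G,H,\mu$ for the projected objects. The stage requests the $p$ coordinate axes and the directions of $N_0$ new independent standard normal vectors.

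*Centring.* We may assume $c_0\le0.01$. Since $0.9\,\Phi(1/2)>0.62$, each reported coordinate median is within $1/2$ of the corresponding coordinate of $\mu$. Round these medians to nearest integers, obtaining a vector $\mathbf c$. Then $\|\mathbf c-\mu\|^2\le p$, and $\mathbf c$ lies in a set of at most $3^p$ points that is fixed before the stage. Put

$$s^2=6p,\qquad\mathbf y=(\mathbf x-\mathbf c)/s,\qquad w=(1+\|\mathbf y\|^2)^{-3/2},$$

$$M_0=E_Fw,\qquad M_1=E_F(w\mathbf y),\qquad M_2=E_F(w\mathbf y\mathbf y^T).$$

We have $E_Gw\ge1-\frac32E_G\|\mathbf y\|^2\ge1/2$. Hence $M_0\ge0.45$. Also $\|M_1\|\le1$ and $\|M_2\|\le1$, in operator norm for matrices. The probability measure proportional to $wF$ has mean and covariance

$$\mu_w=\mathbf c+s\frac{M_1}{M_0},\qquad\mathbf C=s^2\Bigl(\frac{M_2}{M_0}-\frac{M_1M_1^T}{M_0^2}\Bigr).$$

Suppose that every entry of $M_0,M_1,M_2$ is estimated within $\zeta=c_1m^{-2}$. The resulting errors in $\mu_w$ and $\mathbf C$ are $O(p\zeta)$ and $O(p^2\zeta)$. For a small enough absolute constant $c_1$, substitution therefore gives

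$$\|\hat\mu_w-\mu_w\|\le1,\qquad\|\hat{\mathbf C}-\mathbf C\|\le1. \tag{11}$$

*Weighted moments from projections.* Let $\psi(z)=-e^{-z^2/2}$, and let $\mathbf g$ be standard normal. Direct calculation gives $E\psi''(\mathbf g^T\mathbf y)=w$. Gaussian integration by parts then gives

$$E\{\mathbf g\,\psi'(\mathbf g^T\mathbf y)\}=w\mathbf y,\qquad E\{(\mathbf g\mathbf g^T-\mathbf I)\psi(\mathbf g^T\mathbf y)\}=w\mathbf y\mathbf y^T.$$

Each required entry thus has the form $E\{\chi(\mathbf g)J(\mathbf g)\}$. Here $\chi(\mathbf g)$ is an entry of $1$, $\mathbf g$ or $\mathbf g\mathbf g^T-\mathbf I$, and $J(\mathbf g)$ is the expectation under $F$ of $\psi''(\mathbf g^T\mathbf y)$, $\psi'(\mathbf g^T\mathbf y)$ or $\psi(\mathbf g^T\mathbf y)$, respectively.

The functions $\psi,\psi',\psi''$ are bounded by $1$ and have total variation at most $4$. So the report on $\mathbf g/\|\mathbf g\|$ gives $J(\mathbf g)$ within $4\eta$. The centre $\mathbf c$ is needed only after the report has been received.

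Estimate each entry by the average over the $N_0$ vectors. For fixed $\mathbf c$, the variables $\chi J$ and $|\chi|$ have sub-exponential norms bounded by an absolute constant. By Bernstein's inequality [19, Section 2.8], each of their averages deviates from its expectation by more than $\zeta/2$ with probability at most $2\exp(-c_2N_0\zeta^2)$, where $c_2>0$ is absolute.

Take a union bound over the at most $3^m$ centres, the at most $3m^2$ entries, the two groups and the $r\le m$ stages. If $N_0$ is a large enough multiple of $m^5$, the total failure probability is at most $e^{-m}$. Outside the failure event, the average of $|\chi|$ is at most $3$, so the reporting errors contribute at most $12\eta$. Taking $c_0\le c_1/24$ gives (11) at every stage.

*Reduction of the dimension.* Let $\mathbf U=E_H\{w(\mathbf x-\mu)(\mathbf x-\mu)^T\}$. Since $w\|\mathbf y\|^2\le0.39$, we have $\operatorname{tr}\mathbf U\le0.78s^2+2p\le7p$. A covariance matrix is dominated by the second moment matrix about any point, so

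$$\mathbf C\preceq(\mathbf I+\varepsilon\mathbf U)/0.45.$$

As $p'+1>p/K'$, the $(p'+1)$th largest eigenvalue of $\mathbf C$ is at most $(1+7\varepsilon K')/0.45$.

Pass on the span of the $p'$ leading eigenvectors of $\hat{\mathbf C}$. For a unit vector $\mathbf e$ orthogonal to that span, (11) and Weyl's inequality give

$$\mathbf e^T\mathbf C\mathbf e\le2+(1+7\varepsilon K')/0.45.$$

Write the weighted distribution as $(1-\omega)G_w+\omega H_w$, where $G_w$ and $H_w$ are the probability measures proportional to $wG$ and $wH$. Let $\mu_G$ and $\mu_H$ be their means. Then

$$\frac{\omega}{1-\omega}\le\frac{\varepsilon}{0.45},\qquad\mu_w-\mu_G=\omega(\mu_H-\mu_G),\qquad\mathbf C\succeq\omega(1-\omega)(\mu_H-\mu_G)(\mu_H-\mu_G)^T.$$

Consequently, since $\varepsilon\le0.1$,

$$\{\mathbf e^T(\mu_w-\mu_G)\}^2\le\frac{\varepsilon}{0.45}\,\mathbf e^T\mathbf C\mathbf e\le1+35\varepsilon^2K'.$$

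Jensen's inequality and $E_Gw\ge1/2$ give $\|\mu_G-\mu\|\le\sqrt2$. On the orthogonal complement of the subspace passed on, $\hat\mu_w$ therefore estimates $\mu$ with error at most

$$1+\sqrt2+1+6\varepsilon\sqrt{K'}\le4+9\varepsilon m^{1/(2r)}.$$

*Conclusion.* After at most $r$ stages the remaining dimension is zero. The estimated components lie in mutually orthogonal subspaces that span $\mathbb R^m$, so their sum satisfies (4).

The hyperplane bisecting $\hat\mu_1$ and $\hat\mu_2$ is at distance at least $\|\mu_1-\mu_2\|/2-\beta$ from each of them. Hence each $\mu_i$ lies on its correct side, at distance at least $\|\mu_1-\mu_2\|/2-2\beta>0$. The error bound follows from $\Sigma\preceq\mathbf I$. □

**Proof of Corollaries 1 and 2.** For the lower bounds, use Theorem 1 with $d=\lceil\log(mN/\eta)\rceil$, or with $d=\lceil\log(mNn)\rceil$ under fresh sampling. In Corollary 1, the right side of (3) is then at least $m^{1/(2r)-o(1)}$.

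In Corollary 2 we may add empty stages so that $r=\lfloor c\sqrt\ell\rfloor$. Since $d=O(\log m)$, the logarithm of the right side of (3) is at least

$$\Bigl(\frac1{2c}-2c-o(1)\Bigr)\sqrt{\log m\,\log\log m}.$$

This eventually exceeds $\log\Delta$.

For the upper bounds, (4) gives $\beta=O(m^{1/(2r)})$ in Corollary 1 and $\beta=O(\log m/\sqrt{\log\log m})$ in Corollary 2. In both cases $\beta=o(\Delta)$ and $\Delta\to\infty$. Under fresh sampling, use the empirical distributions as reports. Each exceeds the tolerance with probability at most $2e^{-2n\eta^2}$ [14], so a union bound shows that $n=O(m^5)$ suffices. □

**Proof of Theorem 3.** Use Proposition 1 with $r=1$, $\sigma=1$ and $\mathbf v$ uniform on the unit sphere of $\mathbb R^m$. Condition (2) becomes

$$|\mathbf a^T\mathbf v|\le\tau:=\frac{2\varepsilon}{405\,d^{3/2}\Delta}.$$

For such $\mathbf a$, report $F_{(1)}^{\mathbf a}$ for both groups, so that the index is zero. For other directions, report exactly.

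Fix a pair $(i,j)$ and put $\mathbf W=\mathbf x_{1i}-\mathbf x_{2j}$. Then $\mathbf W=y\mathbf v+\sqrt2\,\mathbf Z$, where $y$, $\mathbf v$ and the standard normal vector $\mathbf Z$ are independent. Here $y$ is $\Delta/2$ times the sum of two variables, each equal to $1$ with probability $1-\varepsilon$ and distributed as $B'$ otherwise.

By Lemma 1 and the normal tail bound, each of these variables exceeds $81d^{3/2}\sqrt{2d}/\varepsilon$ in absolute value with probability at most $2\varepsilon e^{-d}\le e^{-d}$. Thus $|y|\le115d^2\Delta/\varepsilon$ except with probability $2e^{-d}$. For such $y$, condition (6), $d\ge2$ and $m\ge40$ give

$$\frac{m\tau^2}4-\frac{y^2}2\ge(0.38\,d-0.11)\sqrt m\ge2d. \tag{12}$$

Consider the two ideal searches that start at $\pm\mathbf W/\|\mathbf W\|$ and receive only zeros. Any of their $2(N+1)$ directions, say $\mathbf a$, is a function of $\mathbf W$ and the auxiliary randomness.

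If $\mathbf W$ were $\mathcal N_m(0,2\mathbf I)$ and independent of $\mathbf v$, then (8) would give $P(|\mathbf a^T\mathbf v|>\tau)\le\sqrt2e^{-m\tau^2/4}$. Given $y$, the likelihood ratio of the true joint law to this one has second moment $e^{y^2/2}$. For $y$ as above, the Cauchy–Schwarz inequality and (12) yield

$$P(|\mathbf a^T\mathbf v|>\tau\mid y)\le\bigl(\sqrt2\,e^{y^2/2-m\tau^2/4}\bigr)^{1/2}\le2^{1/4}e^{-d}.$$

Take a union bound over all pairs $(i,j)$. Except with probability $4n_1n_2(N+2)e^{-d}$, every direction of every ideal search satisfies $|\mathbf a^T\mathbf v|\le\tau$. On this event the actual search coincides, by induction, with one of the ideal searches, however its starting point was selected.

A linear rule along such a direction, with any orientation and cut-off, has error at least

$$\Phi(-\tau\Delta/2)\ge\frac12-\frac{\tau\Delta}{2\sqrt{2\pi}}\ge\frac12-\frac{\varepsilon}{1000\,d}.$$

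Multiplying by the probability of the event bounds the error averaged over $\mathbf v$, and hence the worst-case error. □

**Proof of Proposition 2.** (a) As in the proof of Theorem 2, every reported median is within $1/2$ of the corresponding projection of $\mu_i$. An interval of half-length $1/4$ has reported probability at most $0.2+0.1+0.02<1/2$. The interval of half-length $3/2$ about the reported median has reported probability at least $0.9\{2\Phi(1)-1\}-0.02>1/2$.

Every reported MAD therefore lies in $[1/4,3/2]$, ignoring its normalizing constant, which does not affect comparisons of the index. The reported medians along $\mathbf a$ differ by at least $D-1$. So those along $\hat{\mathbf a}$ differ by at least $(D-1)/6$. Each $\hat{\mathbf a}^T\mu_i$ then lies on the correct side of their midpoint, at distance at least $(D-1)/12-1/2=(D-7)/12$.

(b) With probability tending to one, each sample contains an uncontaminated observation. The difference between the first such observations has the form $\mu_1-\mu_2+\sqrt2\,\mathbf Z$. Its direction belongs to $\mathcal D$ and satisfies

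$$D\ge\frac{\Delta^2-\sqrt2\,|\mathbf Z^T(\mu_1-\mu_2)|}{\Delta+\sqrt2\,\|\mathbf Z\|}.$$

The law of the right side depends only on $\Delta$ and $m$, and it tends to infinity in probability when $\Delta/m^{1/4}\to\infty$. Part (a) completes the proof. □
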